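# The Smallest Asymptotic Variance of Dispersion Matrix Estimators Built from a Robust Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Genton (2001) showed that, for $p$-variate Gaussian data, covariances and correlations computed from $p^2$ values of a scale estimator have $v$ times the classical asymptotic variance, where $1/v$ is the efficiency of the scale. We determine how far this factor can be lowered without changing the scale. We assume a central limit theorem for the scale that is uniform over projections, and verify it for $Q_n$ and the MAD. Among regular estimators built from scales of projections of the $p$ variables, the least factor is an explicit constant $\kappa_p\le 1+6(v-1)/(p+4)$. It is attained, for the whole matrix, by a positive definite and affine equivariant estimator. With $Q_n$, this estimator is location-free and has bounded influence, asymptotic breakdown point 50%, and a bias bound independent of $p$. If only $N$ projections are evaluated, the factor is at least $1+(v-1)\binom p2/N$. This bound is sharp as $p\to\infty$ with $N/\binom p2\to\lambda>1$, when a consistent pilot estimator, not counted in $N$, selects the directions. In that limit, $p^2$ evaluations suffice to halve the excess variance. The limit in the sample size is always taken first.

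*AMS subject classifications:* 62H12; 62G35.

*Key words and phrases:* asymptotic variance; breakdown point; projections; scale estimator; spherical design.

## 1. INTRODUCTION

Most multivariate methods start from a covariance or correlation matrix, and a few outliers can ruin its classical estimate. A convenient remedy is to apply a robust univariate scale to linear combinations of the variables, and to rebuild the matrix from the results.

Ma and Genton (2001) do this with the $p$ variables and their standardized sums and differences, hence with $p^2$ evaluations of the scale. Let $S$ be the scale functional, $V(S,\Phi)$ its asymptotic variance at the standard Gaussian distribution, and $v=2V(S,\Phi)$. Their Proposition 1 gives equality, with $\kappa=v$, in the bounds

$$V(\hat\gamma)\le\kappa\,(\sigma_X^2\sigma_Y^2+\gamma^2),\qquad V(\hat\rho)\le\kappa\,(1-\rho^2)^2. \tag{1}$$

Here $\gamma$ and $\rho$ are the covariance and correlation of any two of the Gaussian variables, $X$ and $Y$. The sample covariance matrix has $\kappa=1$. Thus the dispersion estimator inherits the whole inefficiency of the scale.

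We show that this loss can be reduced, and by how much. Let $\kappa^*(p,N)$ be the best constant in (1) for estimators that use $N$ projections, in the sense of Section 2. Under Condition (A) on the scale, our main result, Proposition 5, gives

$$\lim_{N\to\infty}\kappa^*(p,N)=\kappa_p\le1+\frac{6(v-1)}{p+4},\qquad \kappa^*(p,N)\ge1+(v-1)\frac{\binom p2}{N},$$

with an explicit formula for $\kappa_p$. The last inequality becomes an equality in the limit $p\to\infty$, $N/\binom p2\to\lambda>1$. For $Q_n$, the efficiency of 82% rises to 90% in this limit with $N=p^2$. With unrestricted $N$ it is 92% for $p=10$ and 98% for $p=50$.

Our estimators use a pilot to select directions, and its cost is not counted in $N$. The pilot only has to be consistent, so it can be computed from a vanishing fraction of the observations.

Section 2 reviews earlier work and defines the class of estimators. Section 3 gives the construction, Section 4 its properties and the lower bounds, and Section 5 some comparisons. Proofs are collected in Section 7.

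The $n\times p$ data matrix $\mathbf X$, $p\ge2$, has independent rows $\mathbf x_i\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. Taking mean zero costs nothing, by translation invariance. Asymptotic variance means the variance of the limit law as $n\to\infty$ with $p$ fixed. We write $\mathbb S$ for the unit sphere and $\omega$ for its uniform probability measure. For symmetric matrices, $\langle A,H\rangle=\operatorname{tr}(AH)$, $\|H\|$ is the Frobenius norm, $H_0=H-(\operatorname{tr}H)I/p$, and $q_H(u)=u^THu$.

## 2. DISPERSION MATRIX ESTIMATORS

The use of sums and differences is due to Gnanadesikan and Kettenring (1972). Maronna and Zamar (2002) added an orthogonalization that restores positive definiteness. Other scales can be substituted (Tarr, Müller, and Weber, 2016), and there are high breakdown scales with $v$ close to one (Croux, 1994). For the pairwise estimator, the factor remains the $v$ of the chosen scale; see Dürre, Vogel, and Fried (2015, Section 4.2). Our results reduce the excess $v-1$ that is left after this choice.

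Scales in all directions are used in projection pursuit (Li and Chen, 1985; Croux and Ruiz-Gazen, 2005) and by the projection estimators of Maronna, Stahel, and Yohai (1992). The latter are the closest predecessors of our construction. We know of no earlier determination of the least variance obtainable from a given scale, with or without a limit on the number of projections.

Let $S_n$ be a continuous, translation invariant scale estimator with $S_n(c\mathbf z)=|c|S_n(\mathbf z)$, and put

$$s_n(u)=S_n^2(\mathbf Xu),\qquad u\in\mathbb R^p.$$

**Condition (A).** There is an even $\psi\in L^2(\Phi)$, with $\int\psi\,d\Phi=0$ and $\int z^2\psi\,d\Phi=1$, such that in every dimension, when $\Sigma=I$,

$$G_n(u):=\sqrt n\,\{s_n(u)-1\}=\frac2{\sqrt n}\sum_{i=1}^n\psi(u^T\mathbf x_i)+o_P(1) \tag{2}$$

uniformly on $\mathbb S$, and $G_n$ converges weakly in $C(\mathbb S)$.

The function $\psi$ is the influence function of the scale. Let $He_j$ denote the monic Hermite polynomials, and set

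$$c_j=\frac{2}{(2j)!}\Big(\int\psi\,He_{2j}\,d\Phi\Big)^2,\qquad K(t)=\sum_{j\ge1}c_jt^{2j}.$$

Then $c_1=1$ and $K(1)=2\int\psi^2d\Phi=v$. By Mehler's formula, the limit $G$ of $G_n$ is the centered Gaussian process with

$$E\,G(u)G(w)=2K(u^Tw). \tag{3}$$

Recall that $Q_n$ is the first quartile of the distances $|z_i-z_l|$, $i<l$ (Rousseeuw and Croux, 1993), and the MAD is the median absolute deviation from the median. Both are normalized for Gaussian consistency.

**Lemma 1.** *The $Q_n$ and MAD scales satisfy (A), with bounded $\psi$ and*

$$c_j=\frac{2\varrho^{\,j-1}He_{2j-1}(\tau)^2}{\tau^2(2j)!}.$$

*Here $(\varrho,\tau)=(1/4,\Phi^{-1}(5/8))$ for $Q_n$, and $(\varrho,\tau)=(1,\Phi^{-1}(3/4))$ for the MAD.*

Let $\vartheta(\Sigma)\in\mathbb R^r$ be a smooth parameter, and let $\dot\vartheta(H)$ be the derivative of $\vartheta(\Sigma+t\Sigma^{1/2}H\Sigma^{1/2})$ at $t=0$.

**Definition.** An estimator $\hat\vartheta$ is *scale-based* at $\Sigma$ if $\sqrt n\{\hat\vartheta-\vartheta(\Sigma)\}$ converges in law to $T(G)$, for a measurable map $T$ satisfying the regularity condition

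$$T(g+q_H)=T(g)+\dot\vartheta(H)\quad\text{for all }g\in C(\mathbb S)\text{ and symmetric }H. \tag{4}$$

The map may depend on $\Sigma$ and on an independent randomization. The estimator *uses $N$ projections* if $T(g)$ is computed by reading $g$ at no more than $N$ points. Each point may be chosen, measurably, from the values already read.

Condition (4) is a local form of Fisher consistency. Suppose that $\hat\vartheta$ is a smooth function of $s_n(\hat u_1),\dots,s_n(\hat u_N)$ and of auxiliary statistics, including the directions $\hat u_i$, that converge to constants. Suppose also that it returns $\vartheta(\Sigma')$ whenever each $s_n(\hat u_i)$ is replaced by $q_{\Sigma'}(\hat u_i)$. Then (A) and the delta method give (4) with a linear $T$. This covers the estimators of Ma and Genton. The definition also admits nonlinear limits.

## 3. THE ESTIMATOR

### 3.1. Reconstruction of a Quadratic Form

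A *rule* is a map $Lg=\int A(u)g(u)\,d\mu(u)$ such that $Lq_H=H$ for every symmetric $H$. Here $\mu$ is a finite measure on $\mathbb S$, and $A$ is a bounded function whose values are symmetric matrices. Sums and differences give the rule $L_{GK}$, supported on $p^2$ points:

$$(L_{GK}g)_{aa}=g(e_a),\qquad (L_{GK}g)_{ab}=\frac12\Big\{g\Big(\frac{e_a+e_b}{\sqrt2}\Big)-g\Big(\frac{e_a-e_b}{\sqrt2}\Big)\Big\},\quad a<b.$$

Call a probability measure $\mu$ on $\mathbb S$ a *design* if it has the same fourth moments as $\omega$ (compare Delsarte, Goethals, and Seidel, 1977). This is equivalent to

$$\iint(u^Tw)^4\,d\mu(u)\,d\mu(w)=\frac3{p(p+2)}, \tag{5}$$

because the difference of the two sides is the squared distance between the fourth moment tensors of $\mu$ and $\omega$. For a design,

$$\int q_H(u)\,uu^Td\mu=\frac{2H+(\operatorname{tr}H)I}{p(p+2)},\qquad\int q_H\,d\mu=\frac{\operatorname{tr}H}p.$$

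Consequently

$$L_\mu g=\frac p2\int\{(p+2)uu^T-I\}\,g(u)\,d\mu(u) \tag{6}$$

is a rule. Such reconstruction formulas are known in quantum tomography and phase retrieval (Scott, 2006; Bachoc and Ehler, 2015).

If $L$ is a rule and $O$ is orthogonal, then $L^Og=O\,L[g(O\,\cdot)]\,O^T$ is a rule. Averages of rules are rules. We also allow random rules of bounded operator norm, drawn independently of the data.

### 3.2. Dispersion between p Random Variables

Fix a rule $L$ and a number $\delta>0$. Let $C$ be a positive definite pilot estimator, and let $O$ be an independent, uniformly distributed orthogonal matrix. Define

$$M=L^O\big[u\mapsto s_n(C^{-1/2}u)\big],\qquad \hat\Sigma_L=C^{1/2}[M]_\delta\,C^{1/2}, \tag{7}$$

where $[M]_\delta$ is $M$ with its eigenvalues truncated to $[e^{-\delta},e^\delta]$. This estimator is positive definite. Correlations are obtained from it by the usual standardization. For $L=L_\omega$ the rotation has no effect, and we write $\hat\Sigma_\omega$.

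The variance results hold for any consistent pilot. For robustness we use a variant of the projection estimator of Maronna, Stahel, and Yohai (1992). The *minimax pilot* is the matrix of largest determinant among the minimizers of

$$\Delta(C)=\sup_{u\in\mathbb S}\big|\log\{s_n(u)/q_C(u)\}\big|.$$

It is well defined when $s_n$ is bounded away from zero and infinity on $\mathbb S$. Indeed, the sublevel sets of $\Delta$ are then compact convex sets of positive definite matrices, and $\log\det$ is strictly concave.

This pilot is affine equivariant. Two square roots of the same matrix differ by an orthogonal factor, and $L_\omega^O=L_\omega$, so $\hat\Sigma_\omega$ is then affine equivariant too. With this pilot and $S_n=Q_n$, every estimator (7) depends on the data only through pairwise differences, and no location is estimated.

## 4. PROPERTIES OF THE ESTIMATOR

### 4.1. Breakdown Point

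Let $\Sigma_L(F)$ be the functional obtained by replacing $s_n(u)$ with the squared scale of the projection of $F$ on $u$. The univariate maximum bias is

$$B(\varepsilon)=\sup_{F_1}\big|\log S^2\big((1-\varepsilon)\Phi+\varepsilon F_1\big)\big|.$$

**Proposition 1.** *Use the minimax pilot and any rule, and suppose that $B(\varepsilon)<\infty$. For every $F=(1-\varepsilon)\mathcal N(0,\Sigma)+\varepsilon F_1$,*

$$e^{-2B(\varepsilon)-\delta}\,\Sigma\preceq\Sigma_L(F)\preceq e^{2B(\varepsilon)+\delta}\,\Sigma.$$

*Under (A), the minimax pilot is consistent at the Gaussian model.*

For $Q_n$ and the MAD, $B(\varepsilon)$ is finite for all $\varepsilon<1/2$ (Rousseeuw and Croux, 1993). The estimator then neither explodes nor becomes singular below 50% contamination. The bound does not depend on $p$.

### 4.2. Influence Function

**Proposition 2.** *Assume (A), and let the pilot be consistent. Then*

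$$\sqrt n\,\Sigma^{-1/2}(\hat\Sigma_L-\Sigma)\Sigma^{-1/2}=\frac2{\sqrt n}\sum_{i=1}^nL^O\big[u\mapsto\psi(u^T\Sigma^{-1/2}\mathbf x_i)\big]+o_P(1),$$

*and this converges in law to $L^OG$. If $L$ has finite support and the pilot is computed from $o(n)$ rows that are then set aside, it suffices to assume (A) in dimension one.*

The influence function, which is the summand in this expansion, is bounded whenever $\psi$ is. The limit is Gaussian for $\hat\Sigma_\omega$, and conditionally Gaussian given the randomization for other rules. The last assertion extends our finite constructions to any scale with the usual univariate linear expansion.

### 4.3. Asymptotic Variance

For a rule $L$, define

$$\kappa(L)=\frac{E\|(LG)_0\|^2}{(p-1)(p+2)},\qquad\nu(L)=\frac{E(\operatorname{tr}LG)^2}{2p}.$$

**Proposition 3.** *Under the assumptions of Proposition 2, with $\kappa=\kappa(L)$ and $\nu=\nu(L)$,*

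$$\operatorname{Var}\langle H,L^OG\rangle=2\kappa\|H_0\|^2+2\nu(\operatorname{tr}H)^2/p. \tag{8}$$

*In particular,*

$$V(\hat\gamma)=\kappa(\sigma_X^2\sigma_Y^2+\gamma^2)-\frac2p(\kappa-\nu)\gamma^2,\qquad V(\hat\rho)=\kappa(1-\rho^2)^2. \tag{9}$$

*For a design $\mu$, with $t=u^Tw$,*

$$\kappa(L_\mu)=\frac{p(p+2)}{2(p-1)}\iint(pt^2-1)K(t)\,d\mu\,d\mu,\qquad\nu(L_\mu)=p\iint K(t)\,d\mu\,d\mu. \tag{10}$$

*The values $\kappa_p,\nu_p$ for $\mu=\omega$ satisfy*

$$1\le\nu_p\le\kappa_p=1+\sum_{j\ge2}c_j\,j\prod_{i=2}^j\frac{2i-1}{p+2i}\le1+\frac{6(v-1)}{p+4}. \tag{11}$$

*If $\psi$ is bounded, then $\kappa_p<v$ for every $p\ge2$.*

The limit of the sample covariance matrix satisfies (8) with $\kappa=\nu=1$. Hence every smooth function of $\hat\Sigma_\omega$ has at most $\kappa_p$ times the classical asymptotic variance. This includes partial correlations and regression coefficients.

### 4.4. Information Bounds

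**Proposition 4.** *Assume (A), and let $\hat\vartheta$ be scale-based at $\Sigma$.*

*(i) Its limit law is the convolution of the Gaussian limit law of $\vartheta(\hat\Sigma_\omega)$ with another law.*

*(ii) Suppose that $\hat\vartheta$ uses $N$ projections and has a finite asymptotic covariance matrix $W$. Let $W_0$ be that of the maximum likelihood estimator of $\vartheta\in\mathbb R^r$, assumed nonsingular. Then*

$$\frac1r\operatorname{tr}(W_0^{-1}W)\ge1+(v-1)\frac rN. \tag{12}$$

Part (i) is an analogue, for this class, of the convolution theorem of Hájek (1970). Part (ii) says that the excess $v-1$ can at best be divided by the number of projections per parameter. It allows the directions to be chosen sequentially and with knowledge of $\Sigma$.

### 4.5. Efficiency

We measure efficiency against the sample covariance matrix, so the factor $\kappa$ corresponds to efficiency $1/\kappa$. Let $\kappa^*(p,N)$ be the infimum of the constants $\kappa$ for which some estimator, at every $\Sigma$, uses $N$ projections in total and satisfies (1) for all pairs of variables. The result of Ma and Genton is $\kappa^*(p,p^2)\le v$.

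**Proposition 5.** *Assume (A).*

*(i) For all $p\ge2$ and $N\ge1$,*

$$\kappa^*(p,N)\ge\max\Big\{\kappa_p,\ 1+(v-1)\frac{\binom p2}N\Big\}.$$

*(ii) For $N\ge p^2$,*

$$\kappa^*(p,N)\le\kappa_p+\frac{v-\kappa_p}{\lfloor N/p^2\rfloor}.$$

*(iii) If $p\to\infty$ and $N/\binom p2\to\lambda\in(1,\infty]$, then*

$$\kappa^*(p,N)\longrightarrow1+\frac{v-1}\lambda.$$

*The lower bound holds for covariances alone and for correlations alone. The upper bounds are obtained with estimators (7), using any consistent pilot and at most $N$ further evaluations of the scale.*

For all $p\ge2$ and $N\ge p^2$, parts (i) and (ii) determine $\kappa^*-1$ within a factor of nine, since $1/\lfloor N/p^2\rfloor\le8\binom p2/N$. The gain is also available to estimators whose entries involve few variables.

**Corollary 1.** *Assume (A), and let $\eta>0$.*

*(i) For each $\lambda\in(1,\infty)$ there is a $k$ such that, for all large $p$, (1) can be achieved with $\kappa=1+(v-1)/\lambda+\eta$, using at most $\lambda\binom p2$ projections apart from the pilots, and computing each entry from at most $k$ columns.*

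*(ii) If simulated Gaussian columns may be appended and the number of projections is unrestricted, (1) can be achieved with $\kappa=1+\eta$, with each entry depending on only its own two observed columns.*

*With minimax pilots, Proposition 1 applies to each block of columns.*

Part (ii) is consistent with the lower bound $\kappa_p$, which concerns projections of the observed variables only. As with other componentwise methods, the matrices assembled in Corollary 1 need not be positive definite.

## 5. COMPARISONS

### 5.1. Comparison with the Pairwise Estimator

A gain with $N=p^2$ already occurs for $p=6$. The root system $E_6$ spans 36 lines. Each makes an angle of $60^\circ$ with 20 others and is orthogonal to the remaining 15. By (5), one unit vector from each line, with equal weights, gives a design. By (10),

$$\nu\le\kappa=\tfrac23K(1)+\tfrac43K(\tfrac12)\le1+\tfrac34(v-1).$$

Table I gives numerical values. For $Q_n$, the series in Lemma 1 gives $v=1.218$, slightly above the value 1.215 quoted by Ma and Genton.

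**TABLE I.** Variance factors at the Gaussian model

| Scale | Pairwise, $v$ | $E_6$, $N=36$ | $N=p^2$, $p\to\infty$ | $\kappa_{10}$ | $\kappa_{20}$ | $\kappa_{50}$ |
|---|---|---|---|---|---|---|
| $Q_n$ | 1.218 | 1.161 | 1.109 | 1.083 | 1.046 | 1.020 |
| MAD | 2.72 | 2.20 | 1.86 | 1.32 | 1.16 | 1.07 |

For functions of several entries, the gain can be arbitrarily large. Let $X_1,X_2,Z$ be independent standard Gaussian variables, let $X_3=(X_1+X_2)/\sqrt2+\eta Z$, and put $\mathbf a=(1,1,-\sqrt2)^T$. Then $\mathbf a^T\Sigma\mathbf a=2\eta^2$. By (8), the asymptotic variance of $\mathbf a^T\hat\Sigma_\omega\mathbf a$ is at most $8\kappa_3\eta^4$.

For the pairwise estimator, this variance tends as $\eta\to0$ to that of a finite sum $\sum_i\alpha_iG(u_i)$, with the $u_i$ on distinct lines. The direction of $X_1-X_2$ occurs only in the entry $(1,2)$, so its coefficient is nonzero. By (3), the limit is

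$$2\sum_jc_j\sum_{i,l}\alpha_i\alpha_l(u_i^Tu_l)^{2j}.$$

The inner sums are nonnegative and tend to $\sum_i\alpha_i^2>0$ as $j\to\infty$. A bounded $\psi$ is not a polynomial, so infinitely many $c_j$ are positive. The limit is therefore positive, and the relative efficiency of the pairwise estimator tends to zero.

### 5.2. Comparison with Other Estimators

High Gaussian efficiency can also be obtained in other ways. Multivariate MM-estimators reach it by tuning a loss function (Tatsuoka and Tyler, 2000). The Gaussian rank correlation is fully efficient, but has unbounded influence and breakdown point 12.4% (see Raymaekers and Rousseeuw, 2021). These estimators are not built from a prescribed scale, and Proposition 4 does not constrain them.

The estimator $\hat\Sigma_\omega$ combines the dimension-free bias bound of a projection estimator with a Gaussian limit and efficiency $1-O(1/p)$. Both it and the minimax pilot involve all directions, and we claim no fast algorithm for them. Once the pilot and the directions are available, the $N$ values of $Q_n$ needed by a finite rule take $O(Nn(p+\log n))$ operations.

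## 6. CONCLUSION

The proportionality between the variance of a dispersion estimator and that of its scale is a property of the sum and difference rule. At the Gaussian model and under (A), the best factor among scale-based estimators is $\kappa_p$. With $\lambda>1$ projections per pair of variables and a consistent pilot, the best factor tends to $1+(v-1)/\lambda$ as the dimension grows. For $Q_n$, both gains are compatible with bounded influence, a 50% asymptotic breakdown point, and the location-free property. The exact value of $\kappa^*(p,N)$ for general finite $p$ and $N$ remains open.

## 7. PROOFS

### 7.1. Proof of Lemma 1

Take $\Sigma=I$, and let $\phi$ be the standard Gaussian density. Let $U_n(u,y)$ be the proportion of pairs $i<l$ with $|u^T(\mathbf x_i-\mathbf x_l)|\le\sqrt2\,y$. Put $\pi_y(z)=P(|z-Z|\le\sqrt2\,y)$, where $Z\sim\Phi$.

For a bounded measurable VC class of kernels, the remainder in the Hoeffding projection is $o_P(n^{-1/2})$ uniformly (Arcones and Giné, 1993). Hence, uniformly in $u$ and $y\ge0$,

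$$U_n(u,y)=2\Phi(y)-1+\frac2n\sum_i\{\pi_y(u^T\mathbf x_i)-2\Phi(y)+1\}+o_P(n^{-1/2}).$$

The functions $\pi_y(u^T\mathbf x)$ are Lipschitz in $(u,y)$, with a square integrable Lipschitz constant. For bounded $y$ they form a Donsker class (van der Vaart and Wellner, 1996).

The function $U_n(u,\cdot)$ crosses the level $1/4+O(1/n)$ at $y=\tau Q_n(\mathbf Xu)$, and $2\Phi(\tau)-1=1/4$. Monotonicity gives $\sup_u|Q_n(\mathbf Xu)-1|=O_P(n^{-1/2})$. Asymptotic equicontinuity and a Taylor expansion at $\tau$ then give (2), and weak convergence, with

$$\psi(z)=\frac{1/4-\pi_\tau(z)}{\tau\phi(\tau)}.$$

For the MAD, half-spaces form a Donsker class, so the projected medians are $O_P(n^{-1/2})$ uniformly in $u$. Since $\Phi(m+y)-\Phi(m-y)=2\Phi(y)-1+O(m^2)$, centering has no first order effect. The same inversion gives (A) with

$$\psi(z)=\frac{1/2-1\{|z|\le\tau\}}{2\tau\phi(\tau)}.$$

Finally, $\int_{-\tau}^\tau He_{2j}\,d\Phi=-2\phi(\tau)He_{2j-1}(\tau)$. Replacing the indicator by $\pi_\tau$ multiplies this integral by $2^{-j}$, by Mehler's formula with correlation $2^{-1/2}$. This gives the stated $c_j$, and the case $j=1$ gives $\int z^2\psi\,d\Phi=1$. ∎

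### 7.2. Proof of Proposition 1

Every projection of $F$ is an $\varepsilon$-contaminated Gaussian distribution. Thus $\Delta(C)\le\Delta(\Sigma)\le B(\varepsilon)$, and

$$\sup_u|\log\{q_C(u)/q_\Sigma(u)\}|\le\Delta(C)+\Delta(\Sigma)\le2B(\varepsilon).$$

The truncation in (7) ensures $e^{-\delta}C\preceq\Sigma_L(F)\preceq e^\delta C$, which proves the bound. For Gaussian samples, (A) gives $\Delta(\Sigma)=O_P(n^{-1/2})$, and the same argument gives consistency. ∎

### 7.3. Proof of Proposition 2

Condition on the randomization. Let $G_n$ be the process (2) for the rows $\Sigma^{-1/2}\mathbf x_i$, and put $J_n=\Sigma^{1/2}C^{-1/2}$. Then $J_n\to I$ in probability. Scale equivariance and asymptotic equicontinuity give, uniformly on $\mathbb S$,

$$s_n(C^{-1/2}u)=|J_nu|^2\Big\{1+n^{-1/2}G_n\Big(\frac{J_nu}{|J_nu|}\Big)\Big\}=q_{J_n^TJ_n}(u)+n^{-1/2}G_n(u)+o_P(n^{-1/2}).$$

A rule reproduces quadratic forms exactly, so

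$$M=J_n^TJ_n+n^{-1/2}L^OG_n+o_P(n^{-1/2}).$$

In particular $M\to I$, and the truncation is inactive with probability tending to one. On that event,

$$\Sigma^{-1/2}\hat\Sigma_L\Sigma^{-1/2}=(J_n^T)^{-1}MJ_n^{-1}=I+n^{-1/2}L^OG_n+o_P(n^{-1/2}).$$

Now apply (2).

For the last assertion, condition also on the pilot. Each of the finitely many normalized projections is then a standard Gaussian sample, to which the univariate expansion applies. Replacing a direction $w$ by its limit $u$ changes the linear term in (2) by a variable of variance $4\{K(1)-K(u^Tw)\}$, which tends to zero. The multivariate central limit theorem completes the proof. ∎

### 7.4. Proof of Proposition 3

The law of $G$ is orthogonally invariant, so $L^OG$ has the law of $O(LG)O^T$. The left side of (8) is therefore a quadratic form in $H$ that is invariant under orthogonal conjugation. Such a form is a linear combination of $\|H_0\|^2$ and $(\operatorname{tr}H)^2$. To identify the coefficients, take $H=I$, and then sum over an orthonormal basis of the traceless symmetric matrices, a space of dimension $(p-1)(p+2)/2$. This proves (8).

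The covariance of variables $a$ and $b$ corresponds to $H=\frac12\Sigma^{1/2}(e_ae_b^T+e_be_a^T)\Sigma^{1/2}$. For this matrix, $2\|H\|^2=\sigma_X^2\sigma_Y^2+\gamma^2$ and $\operatorname{tr}H=\gamma$. A correlation is unchanged when $\Sigma$ is multiplied by a constant, so its derivative corresponds to a traceless $H$. Its variance is thus $\kappa$ times the classical value $(1-\rho^2)^2$. This proves (9).

The matrix weight in (6), including the factor $p/2$, has trace $p$ and traceless part $\frac12p(p+2)(uu^T-I/p)$. Since $\langle uu^T-I/p,\,ww^T-I/p\rangle=t^2-1/p$, (10) follows from (3).

For $\mu=\omega$, the moments of $t$ are

$$m_j=Et^{2j}=\prod_{i=1}^j\frac{2i-1}{p+2i-2},\qquad\text{and}\qquad pm_{j+1}-m_j=\frac{2j(p-1)}{p+2j}\,m_j.$$

Hence $\nu_p=\sum_jc_j\,pm_j\ge1$ and $\kappa_p=\sum_jc_jd_j$, where

$$d_j=pm_j\,\frac{j(p+2)}{p+2j}=j\prod_{i=2}^j\frac{2i-1}{p+2i}\ge pm_j.$$

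Moreover,

$$\frac{d_{j+1}}{d_j}=\frac{(j+1)(2j+1)}{j(p+2j+2)}\le1,$$

with strict inequality unless $(p,j)=(2,1)$. As $d_2=6/(p+4)$, we obtain (11). If $\psi$ is bounded, then $c_j>0$ for some $j\ge3$, and $d_j<1$ for such $j$. Thus $\kappa_p<v$. ∎

### 7.5. Proof of Proposition 4

(i) Put $Z=L_\omega G$. The quadratic forms on $\mathbb S$ are the sums of spherical harmonics of degrees zero and two. By the Funk–Hecke formula, the integral operator with kernel $K(u^Tw)$ acts as a scalar on the harmonics of each degree. Hence, by (3) and (6), the function

$$u\mapsto\operatorname{Cov}\{G(u),\langle H,Z\rangle\}$$

is a quadratic form for every $H$.

The bounded linear map $g\mapsto g-q_{L_\omega g}$ annihilates quadratic forms. Therefore $G-q_Z$ is uncorrelated with $Z$, and the two are independent because they are jointly Gaussian. By (4),

$$T(G)=\dot\vartheta(Z)+T(G-q_Z),$$

which is the required sum of independent terms.

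(ii) The left side of (12) is invariant under nonsingular linear changes of $\vartheta$. We may thus assume that $\dot\vartheta(H)=(\langle E_a,H\rangle)_{a\le r}$, with orthonormal symmetric matrices $E_1,\dots,E_r$. Then $W_0=2I$.

*Reduction to fixed directions.* We use the fact that sequential choices do not help in a Gaussian linear problem (compare Wasilkowski and Woźniakowski, 1984). Let $\theta\sim\mathcal N(0,\xi I_r)$ be independent of $G$ and of the randomization, and put $g=G+\sum_a\theta_aq_{E_a}$. By (4),

$$\operatorname{tr}W=E\,|T(g)-ET(G)-\theta|^2.$$

This is at least the expected trace of the conditional covariance of $\theta$, given the randomization and the points and values read.

Each new point is a function of what has already been seen. By induction, the conditional law of $(\theta,g)$ is therefore the Gaussian law obtained by treating the chosen points as fixed. For fixed points, the conditional mean is linear and the conditional covariance does not depend on the values. It thus suffices to bound from below

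$$\mathcal R=E\Big|\sum_{i=1}^N\alpha_i\,g(u_i)-\theta\Big|^2,$$

uniformly over nonrandom $u_i\in\mathbb S$ and $\alpha_i\in\mathbb R^r$.

*Decomposition of the risk.* Put $A_i=\sum_a\alpha_{ia}E_a$ and $x=\sum_i\langle A_i,u_iu_i^T\rangle$. Let $P$ be the $r\times r$ matrix with entries $P_{ab}=\sum_i\alpha_{ia}q_{E_b}(u_i)$, so that $\operatorname{tr}P=x$. By (3),

$$\mathcal R=\xi\|P-I\|^2+2\sum_{j\ge1}c_j\Gamma_j,\qquad\Gamma_j=\sum_{i,l}\langle A_i,A_l\rangle(u_i^Tu_l)^{2j}.$$

*A rank bound.* Every square matrix $R$ satisfies $(\operatorname{tr}R)^2\le\operatorname{rank}(R)\,\|R\|^2$. This is the inequality behind the bounds of Welch (1974). It gives $\|P-I\|^2\ge(x-r)^2/r$. Regarding $A_i$ and $u_iu_i^T$ as vectors, we also apply it to

$$R_j=\sum_{i=1}^N\big(A_i\otimes u_i^{\otimes(j-1)}\big)\big((u_iu_i^T)\otimes u_i^{\otimes(j-1)}\big)^T.$$

Since $|u_i|=1$, we have $\operatorname{tr}R_j=x$. With $t_{il}=u_i^Tu_l$,

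$$\|R_j\|^2=\sum_{i,l}\langle A_i,A_l\rangle\,t_{il}^{j-1}\cdot t_{il}^2\,t_{il}^{j-1}=\Gamma_j.$$

Every $R_j$ has rank at most $N$. The range of $R_1$ lies in the span of the $E_a$, so its rank is at most $r$. Hence $\Gamma_1\ge x^2/r$, and $\Gamma_j\ge x^2/N$ for $j\ge2$.

Put $\beta=2\{1/r+(v-1)/N\}$. Since $c_1=1$ and $\sum_{j\ge2}c_j=v-1$,

$$\operatorname{tr}W\ge\min_x\Big\{\frac\xi r(x-r)^2+\beta x^2\Big\}=\frac{r^2\beta\,\xi}{\xi+r\beta}.$$

Letting $\xi\to\infty$ gives $\operatorname{tr}W\ge2r\{1+(v-1)r/N\}$, which is (12). ∎

### 7.6. Proof of Proposition 5

(i) Take $\Sigma=I$, and let $\vartheta$ consist of the $r=\binom p2$ covariances, or of the $r$ correlations. In either case $W_0=I$. By Proposition 4, each asymptotic variance is at least $\kappa_p$, and their average is at least $1+(v-1)r/N$.

(ii) Since $K(0)=0$, the diagonal entries of $L_{GK}G$ are independent with variance $2v$, and each other entry has variance $v$. Thus $\kappa(L_{GK})=\nu(L_{GK})=v$.

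The expectation of $L_{GK}^O$ over a uniform $O$ is a rule $g\mapsto\int\bar A(u)g(u)\,d\omega$, with $\bar A(Ru)=R\bar A(u)R^T$ for all orthogonal $R$. Hence $\bar A(u)$ is a fixed linear combination of $uu^T$ and $I$. Reproduction of quadratic forms determines both coefficients, so this rule is $L_\omega$.

Let $L$ be the average of $m=\lfloor N/p^2\rfloor$ independently rotated copies of $L_{GK}$. Given $G$, the $m$ terms of $LG$ are independent and identically distributed with mean $L_\omega G$. The conditional variance formula gives

$$\kappa(L)=\kappa_p+\frac{v-\kappa_p}m,\qquad\nu(L)=\nu_p+\frac{v-\nu_p}m\le\kappa(L).$$

Now (1) follows from (9).

(iii) The lower bound follows from (i). For the upper bound, we first construct designs in a sequence of dimensions.

**Lemma 2.** *For every $\lambda\in(1,\infty)$ there are designs $\mu_k$ on at most $N_k$ points of $\mathbb R^k$, along a sequence $k\to\infty$, such that*

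$$N_k\Big/\binom k2\to\lambda,\qquad\limsup\kappa(L_{\mu_k})\le1+\frac{v-1}\lambda,\qquad\nu(L_{\mu_k})\to1.$$

*Proof.* If $D$ is a power of four, $\mathbb R^D$ has $D/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm D^{-1/2}$ (Calderbank, Cameron, Kantor, and Seidel, 1997). Put $k=\lceil D/\sqrt\lambda\rceil$, and call the $N_k=D(D+2)/2$ basis vectors $y_i$. Then $N_k/\binom k2\to\lambda$. Also,

$$\frac1{N_k^2}\sum_{i,l}(y_i^Ty_l)^4=\frac{1+(D^2/2)D^{-2}}{N_k}=\frac3{D(D+2)},$$

so the $y_i$, with equal weights, form a design in $\mathbb R^D$.

Let $\Pi$ consist of the first $k$ rows of a uniform orthogonal matrix. For a fixed $y\ne0$ and $0<\eta<1$, the ratio $(D/k)|\Pi y|^2/|y|^2$ lies outside $[1-\eta,1+\eta]$ with probability at most $2e^{-k\eta^2/12}$ (Dasgupta and Gupta, 2003). Take $\eta=D^{-2/5}$. For large $D$, a union bound gives a $\Pi$ for which this ratio lies in the interval for all the $O(D^4)$ vectors $y_i$ and $y_i\pm y_l$, $i\ne l$.

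Let $\mu_k$ give the point $u_i=\Pi y_i/|\Pi y_i|$ a probability $w_i$ proportional to $|\Pi y_i|^4$. For a homogeneous quartic $f$,

$$\sum_i|\Pi y_i|^4f(u_i)=\sum_if(\Pi y_i)=N_k\int f(\Pi y)\,d\omega(y).$$

By rotational invariance, the right side is a constant multiple of the uniform average of $f$ on the sphere of $\mathbb R^k$. Taking $f(u)=|u|^4$ identifies the constant and shows that $\mu_k$ is a design.

The choice of $\Pi$ gives $w_i=(1+O(\eta))/N_k$. By polarization, it also gives $|u_i^Tu_l|=O(D^{-2/5})$ for $i\ne l$. Therefore

$$\iint t^6\,d\mu_k\,d\mu_k\le\sum_iw_i^2+O(D^{-12/5})=\frac{1+o(1)}{N_k}.$$

The term $t^2$ of $K$ contributes exactly one to each expression in (10), and $0\le K(t)-t^2\le(v-1)t^4$. Consequently

$$\kappa(L_{\mu_k})\le1+(v-1)\,\frac{k^2(k+2)}{2(k-1)}\cdot\frac{1+o(1)}{N_k},\qquad1\le\nu(L_{\mu_k})\le1+\frac{3(v-1)}{k+2}.$$

This proves the lemma. ∎

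We now pass to all large $p$. Fix $1<\lambda'<\lambda$ and $\eta>0$. By Lemma 2, choose $k$ with $N_k/\binom k2<\lambda$ and

$$\max\{\kappa(L_{\mu_k}),\nu(L_{\mu_k})\}\le1+(v-1)/\lambda'+\eta. \tag{13}$$

For fixed $k$ and $p\to\infty$, the pairs from $\{1,\dots,p\}$ can be covered by $(1+o(1))\binom p2/\binom k2$ blocks of size $k$ (Erdős and Hanani, 1963). Assign each pair to one block that contains it.

Define a rule $L$ on $\mathbb R^p$ as follows. Its diagonal entries are $g(e_a)$. For each block, apply a uniformly rotated copy of $L_{\mu_k}$ to the restriction of $g$ to that coordinate subspace, and keep the entries assigned to the block. This reproduces quadratic forms. For large $p$, the number of points used is at most

$$p+(1+o(1))\,N_k\binom p2\Big/\binom k2\le N.$$

By (8) in dimension $k$, each off-diagonal entry of $LG$ has variance $\kappa(L_{\mu_k})$. The diagonal entries are independent with variance $2v$. Thus

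$$\kappa(L)=\frac{p\,\kappa(L_{\mu_k})+2v}{p+2},\qquad\nu(L)=v.$$

Since $2\gamma^2\le\sigma_X^2\sigma_Y^2+\gamma^2$, (9) shows that $\hat\Sigma_L$ satisfies (1) with the constant $\kappa(L)+v/p$. Hence $\limsup\kappa^*(p,N)\le1+(v-1)/\lambda'+\eta$. Let $\lambda'\uparrow\lambda$ and $\eta\downarrow0$. ∎

### 7.7. Proof of Corollary 1

For (i), take the design and covering above, with the right side of (13) at most the required constant. Compute the $k$-dimensional estimator (7) separately on each block, with its own pilot. Read each covariance and correlation from the block to which the pair is assigned. Then (9) and (13) give (1).

For (ii), append $k-2$ independent standard Gaussian columns to the two observed columns, and compute $\hat\Sigma_\omega$ in dimension $k$. By (9) and (11), (1) holds with $\kappa=1+6(v-1)/(k+4)$, which is at most $1+\eta$ for large $k$.

In both cases, $\varepsilon$-contamination of the data gives an $\varepsilon$-contaminated Gaussian distribution in each block, so Proposition 1 applies. ∎
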